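\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Broadcast Channel Simulation with Many Receivers]{The Blocklength of Quantum Broadcast Channel Simulation with Many Receivers}
\author{Claude}
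\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many copies of a quantum broadcast channel must be simulated together before the capacity region of Cheng, Gao and Berta becomes accurate. The sender shares free entanglement with each receiver, and the receivers share nothing with one another. For $L$ receivers of dimension at most $d$, any finite input dimension, a fixed small error and a fixed small excess rate per receiver, the worst-case blocklength is $\log L+\min\{L,d^2\}$, up to factors polylogarithmic in $d$ and $\log L$. With many receivers, it can thus be exponential in the number of qubits each one gets. For qubit receivers, it is nearly logarithmic in $L$, although the region has $2^L-1$ constraints.

We also construct channels whose cost is almost twice the asymptotic one at blocklengths polynomial in $Ld$, and we show that at such blocklengths the factor two cannot be exceeded, up to a vanishing additive term. The main tool for achievability is a Slepian--Wolf theorem with entangled side information whose proof needs no union bound over subsets.
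\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A noisy quantum channel can be built from free entanglement and noiseless classical communication. The quantum reverse Shannon theorem identifies the necessary rate as the mutual information of the channel \cite{BDH,BCR}. Cheng, Gao and Berta \cite{CGB} extended it to a broadcast channel $\cN_{A\to B_1\cdots B_L}$, each of whose receivers shares entanglement with the sender. The achievable rates form the region
\begin{equation}\label{eq:region}
\cC(\cN)=\Big\{(r_1,\dots,r_L):\ \sum\nolimits_{\ell\in S}r_\ell\ge I(\cN_{A\to B_S})\ \text{ for all }S\subseteq[L]\Big\},
\end{equation}
where $I$ is the multipartite mutual information, maximized over inputs.

They also bound the error at every blocklength $n$ \cite[Theorem 5.11]{CGB}. That bound is built from a sum over all subsets $S$ and carries the prefactor $(n+1)^{(L+3)(|A|^2-1)/2}$. At bounded rates it says nothing until $n\gtrsim L|A|^2$, which is exponential in $L$ when the sender holds one qubit per receiver. For a single receiver of dimension $d$, in contrast, a blocklength polylogarithmic in $d$ is enough. We therefore ask:
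\begin{quote}
How long must a block be before \eqref{eq:region} describes the cost of simulating a channel with many receivers?
\end{quote}

For receivers of dimension at most $d$, the worst-case answer is $\log L+\min\{L,d^2\}$, up to factors polylogarithmic in $d$ and $\log L$. The input dimension does not appear.

The term $\min\{L,d^2\}$ is a cost that the single-letter formula does not see. In \eqref{eq:region}, each set $S$ is compared with its own best product state. An actual receiver belongs to many sets and does not know which of them matters for the present input. We use error-correcting codes to build a channel in which every receiver lies in exponentially many critical sets, each calling for a different subspace of his system. He must then pay for all these subspaces at once.

For the matching upper bound we have to meet $2^L-1$ constraints with little more than $\log L$ channel uses. This is too few for a union bound, and too few to learn the input state and choose a time-sharing schedule for it. We pass to a dual task, the compression of $L$ classical sources with quantum side information, and follow a single conditional entropy as the block grows. The pretty good measurement selects one random set $S$ at each step, and only the constraint for that set is used.

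The lower bounds are proved in Section~\ref{sec:lower}, after the notation of Section~\ref{sec:notation}. Section~\ref{sec:sw} treats distributed compression, Section~\ref{sec:tests} turns its decoders into typicality tests, and Section~\ref{sec:sim} derives the simulation theorems. Appendix~\ref{sec:app} proves three elementary lemmas.

\subsection{Overview of Results}

Throughout, entanglement is shared only between the sender and individual receivers, and the error is measured in diamond norm.

\begin{enumerate}[1)]
\item \emph{The blocklength.} Let $n^*(L,d,\delta,\eps)$ be the blocklength from which on, for every channel with $L$ receivers of dimension at most $d$, every point of \eqref{eq:region} is achieved with error $\eps$ and $\delta$ extra bits per use and receiver. For $d\ge2$, $\delta\le1/3$ and $\eps\le1/2$ we prove (Theorem~\ref{thm:main})
\[
c\,\big(\log L+\min\{L,d^2\}\big)\ \le\ n^*\ \le\ C\,\frac{W}{\delta^{3}}\log^4\frac{dW}{\delta},
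\qquad W=\log\frac L\eps+\min\{L,d^2\},
\]
with absolute constants $c,C>0$. The lower bound holds for all protocols, already for channels with classical input.

\item \emph{A factor of two at shorter blocklengths.} For every $\beta>0$ there are $\gamma>0$ and channels with $L,d\to\infty$ for which error $1/2$ at any blocklength $n\le(Ld)^\gamma$ requires at least $2-\beta$ times the asymptotic sum rate (Corollary~\ref{cor:two}). Conversely, for every channel and every $\vec r\in\cC(\cN)$, the rates
\[
2r_\ell+O\Big(\log(nd)\sqrt{\log(ndL/\eps)/n}\Big)
\]
are achievable with error $\eps$ at blocklength $n$ (Theorem~\ref{thm:ach}).

\item \emph{Distributed compression.} Take $L$ independent uniform sources of $b$ bits per round. Their side information comes from a source-dependent channel whose inputs may be entangled across rounds. If the rates satisfy the Slepian--Wolf conditions for every single-round input, then
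$O\big(\sqrt{nb(b+\log n)\log(nbL/\eps)}\big)$
extra bits per source give error $\eps$ (Theorem~\ref{thm:sw}).
\end{enumerate}

We do not determine the polylogarithmic factors or the dependence on $\delta$. The constant $c$ given by our construction is very small, and we have not tried to improve it.

\subsection{Related Work}

The classical case of \eqref{eq:region} is due to Cao, Ramakrishnan, Berta and Tomamichel \cite{CRBT}. The multipartite convex-split theorem of \cite{CGB} is the last step of all our protocols. Its method was found independently by Colomer and Winter \cite{CW}, and Sen \cite{Sen24} gave a fully smooth version. These bounds have one term for each subset. For one receiver, Cao, Jain and Tomamichel \cite{CJT} removed the input-dependent prefactor by a minimax argument over protocols. Mixing broadcast protocols would need randomness common to all receivers, so we use the continuity of Stinespring dilations \cite{KSW} instead. Part (a) of Theorem~\ref{thm:ach} is a short combination of known tools. Parts (b) and (c), and the lower bound of Theorem~\ref{thm:example}, need new arguments.

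Distributed compression with quantum side information has simultaneous decoders due to Salek and Winter \cite{SalW}, building on \cite{Sen21}, and to Wilde \cite{Wil}. We know of no earlier bound that handles entangled inputs at a blocklength sublinear in $L$. Differentiating a conditional entropy in the amount of information revealed is the idea behind EXIT functions in coding theory \cite{MMU}. The duality between compression and decoupling appears in \cite{Ren}, and our reduction uses position-based coding \cite{AJW}. Collins \cite{Col} disproved the simultaneous typicality conjecture. Our tests do not conflict with his result, because their bounds are additive over the parties and need not match the entropy of each subset.

The term $d^2$ in our lower bound is a form of the redundancy of universal coding \cite{Ris}. We obtain it from a packing of subspaces of the kind used in lower bounds for tomography \cite{HHJ}. The new step is a channel for which this redundancy adds to the asymptotic rate.

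\section{Notation and Information Quantities}\label{sec:notation}

Channel inputs and outputs are finite dimensional, and $\log$ has base two. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive absolute constants. For $S\subseteq[L]=\{1,\dots,L\}$, a subscript $S$ denotes a sum for rates and a tensor product for systems and operators. Thus $r_S=\sum_{\ell\in S}r_\ell$ and $\tau_S=\bigotimes_{\ell\in S}\tau_\ell$. We write $H$ for entropy, $D$ for relative entropy and $D_\alpha$ for the sandwiched R\'enyi divergence. The binary entropy $h$ satisfies
\begin{equation}\label{eq:h}
h(x)\le xy+\log(1+2^{-y})\le xy+2^{1-y}\qquad(y\ge0).
\end{equation}

Fix a Stinespring isometry $V:A\to B_{[L]}E$ of $\cN$. For an input state $\omega$, let $\rho_{RB_{[L]}E}$ be the result of applying $V$ to a purification of $\omega$. Given full-rank states $\tau_\ell$ on $B_\ell$, put
\begin{align}
I_S(\omega)&=\sum\nolimits_{\ell\in S}H(B_\ell)_\rho-H(B_S|R)_\rho,\notag\\
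D^\tau_S(\omega)&=D(\rho_{RB_S}\|\rho_R\otimes\tau_S)
=I_S(\omega)+\sum\nolimits_{\ell\in S}D(\rho_{B_\ell}\|\tau_\ell)\label{eq:DS1}\\
&=H(B_S|B_{S^c}E)_\rho-\sum\nolimits_{\ell\in S}\Tr[\rho_{B_\ell}\log\tau_\ell].\label{eq:DS2}
\end{align}
In \eqref{eq:region}, $I(\cN_{A\to B_S})=\max_\omega I_S(\omega)$. A channel has \emph{classical input} if it measures $A$ in a fixed basis and prepares a state depending on the outcome $X$. In that case $H(B_S|R)\ge H(B_S|RX)=H(B_S|X)$, so
\begin{equation}\label{eq:cq}
I_S(\omega)\le\sum\nolimits_{\ell\in S}H(B_\ell)-H(B_S|X).
\end{equation}

\begin{definition}[Simulation]
In an $(n,\vec M,\eps)$ protocol, the sender shares an arbitrary bipartite state with each receiver, and these $L$ states are independent. She applies an instrument to $A^n$ and her shares, and sends a message $m_\ell\in[M_\ell]$ to receiver $\ell$. He applies a channel depending on $m_\ell$ to his share and outputs $B_\ell^n$. The resulting channel $\widehat\cN$ must satisfy $\frac12\|\widehat\cN-\cN^{\otimes n}\|_\diamond\le\eps$.
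\end{definition}

\begin{definition}[Worst-case blocklength]
Let $n^*(L,d,\delta,\eps)$ be the least $n_0\ge1$ with the following property. For every $n\ge n_0$, every channel with $L$ receivers of dimension at most $d$, and every $\vec r\in\cC(\cN)$, there is an $(n,\vec M,\eps)$ protocol with $\log M_\ell\le n(r_\ell+\delta)$ for all $\ell$.
\end{definition}

For a state $\tau_\ell$ on $B_\ell$, let $\Theta_\ell$ be the channel that puts its input into a uniformly random one of $M_\ell$ registers and fills the others with $\tau_\ell$. The convex-splitting error of a state $\varrho_{RB_{[L]}}$ is
\[
\Delta(\varrho)=\tfrac12\Big\|\big(\textstyle\bigotimes_\ell\Theta_\ell\big)(\varrho)-\varrho_R\otimes\bigotimes_\ell\tau_\ell^{\otimes M_\ell}\Big\|_1 .
\]
We use the following known results.

\begin{fact}[Multipartite convex splitting {\cite[Theorem 3.12]{CGB}}]\label{fact:cs}
For any state $\sigma_R$ and any $s_S\in(0,1]$,
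\[
\Delta(\varrho)\le\frac12\sum_{\varnothing\ne S\subseteq[L]}2^{|S|}\,
2^{-\frac{s_S}{1+s_S}\left(\sum_{\ell\in S}\log M_\ell-D_{1+s_S}(\varrho_{RB_S}\|\sigma_R\otimes\tau_S)\right)} .
\]
\end{fact}

\begin{fact}[Convex splitting for one party \cite{ADJ}]\label{fact:adj}
If $\varrho_{RB}\le\lambda\,\varrho_R\otimes\tau$, then
$D(\Theta(\varrho)\|\varrho_R\otimes\tau^{\otimes M})\le\log(1+\lambda/M)$.
\end{fact}

\begin{fact}[Additivity \cite{DJKR,CMW}]\label{fact:add}
For a channel $\mathcal M$, a full-rank state $\tau$ and $\alpha>1$, the maximum of $D_\alpha(\mathcal M^{\otimes n}(\psi)\|\psi_R\otimes\tau^{\otimes n})$ over pure states $\psi_{RA^n}$ is $n$ times its value for $n=1$.
\end{fact}

\begin{fact}[Continuity of dilations \cite{KSW}]\label{fact:ksw}
Two channels $\mathcal M_1,\mathcal M_2$ between the same systems have Stinespring isometries with a common environment such that $\|V_1-V_2\|_\infty^2\le\|\mathcal M_1-\mathcal M_2\|_\diamond$.
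\end{fact}

\begin{fact}[Universal state \cite{CKR,HayT}]\label{fact:univ}
There is a full-rank state $\zeta_k$ on $(\mathbb C^d)^{\otimes k}$ that is a finite mixture of states $\sigma^{\otimes k}$, commutes with every $\sigma^{\otimes k}$, and satisfies $\varrho\le(k+1)^{d^2}\zeta_k$ for every permutation-invariant state $\varrho$.
\end{fact}

For a classical-quantum state $\sum_x|x\rangle\langle x|\otimes\varrho_x$ with $\varrho=\sum_x\varrho_x$, the \emph{pretty good measurement} has elements $\varrho^{-1/2}\varrho_x\varrho^{-1/2}$. Applying a function to its outcome gives the pretty good measurement for that function of $x$. The next lemma is the quantum form of $h(x)\ge4x(1-x)$, and it can also be derived from the $f$-divergences of \cite{HirT}. The lemma after it is a variant of a bound in \cite{TCR}. Both are proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:pgm}
For a bit $u$ with quantum side information $Q$, the pretty good measurement errs with probability at most $\frac12H(u|Q)$.
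\end{lemma}

\begin{lemma}\label{lem:renyi}
Let $\varrho,\sigma$ be states with $\varrho\le(e^\kappa-1)\sigma$, where $\kappa\ge1$. Then $D_{1+s}(\varrho\|\sigma)\le D(\varrho\|\sigma)+4s\kappa^2$ for $0<s\le1/\kappa$.
\end{lemma}

\section{Lower Bounds}\label{sec:lower}

Both lower bounds start from the standard observation that a short message cannot raise the weight of any event by much.

\begin{lemma}\label{lem:dom}
For every protocol there are operators $\sigma_\ell\ge0$ on $B_\ell^n$ with $\Tr\sigma_\ell=M_\ell$ such that, for every input and every $S$, the output satisfies $\widehat\rho_{B_S^n}\le\sigma_S$.
\end{lemma}

\begin{proof}
Let $\varrho_\ell$ be the state of the share of receiver $\ell$, let $\mathcal D_{\ell,m}$ be his decoders, and put $\sigma_\ell=\sum_m\mathcal D_{\ell,m}(\varrho_\ell)$. The unnormalized states of the shares in $S$, one for each tuple of messages to $S$, sum to $\varrho_S$. So each is at most $\varrho_S$. Apply the decoders and sum over the tuples.
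\end{proof}

\subsection{The Logarithmic Term}

\begin{proposition}\label{prop:log}
Let $\cN$ consist of $L$ parallel binary symmetric channels with crossover probability $1/4$, and let $r=1-h(1/4)$. Then $(r,\dots,r)\in\cC(\cN)$. If $n\le\log L$, every protocol with $\log M_\ell\le n(r+1/3)$ for all $\ell$ has error at least $1-2e^{-c\sqrt L}$.
\end{proposition}

\begin{proof}
The first claim follows from \eqref{eq:cq}. For the second, use uniform inputs, and let $Y$ count the receivers whose measured output string equals their input string. Put $p=(3/4)^n$, so that $pL\ge\sqrt L$. For the true channel, $Y$ is binomial with mean $pL$.

For the protocol, $M_\ell2^{-n}\le0.72^n\le0.96p$. By Lemma~\ref{lem:dom}, all receivers in a set $S$ are counted with probability at most $(0.96p)^{|S|}$. Hence $\EE(1+t)^Y\le e^{0.96\,tpL}$ for $t\ge0$. By the Chernoff bound, the event $Y\ge0.98pL$ has probability at most $e^{-cpL}$ for the protocol and at least $1-e^{-cpL}$ for the true channel.
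\end{proof}

\subsection{The Polynomial Term}

The construction uses two codes and a packing of subspaces. Their existence is shown in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:codes}
Let $q$ be a power of two, and let $m,u,k$ be positive integers with $2u\le m$ and $2^m\le q^u$.
\begin{enumerate}[(i)]
\item There is a linear code in $\FF_q^m$ of dimension at most $2u$ such that any $u$ coordinates of a random codeword are independent and uniform.
\item There is a linear code in $\FF_q^m$ of dimension $u$, with no coordinate identically zero, whose distinct codewords agree in at most $2u$ places.
\item There are $2^{k^2}$ projections of rank $k$ on $\mathbb C^{kq}$ such that any two of them satisfy $\Tr[\Pi\Pi']\le3k/q$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Channels that converge slowly]\label{thm:example}
Let $j\ge2$ and $N\ge1$ be integers, let $q\ge2^{4j^2}$ be a power of two, and put $k=\lceil\sqrt{(N+1)\log q}\,\rceil$. There is a channel with classical input and $L=4j^2(N+1)q$ receivers of dimension $d=kq^2$ with the following properties.
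\begin{enumerate}[(a)]
\item The point $(r,\dots,r)$ lies in $\cC(\cN)$, where $r=\log k+(1+1/j)\log q+\log(4j)$.
\item For every $n\le N$, every $(n,\vec M,1/2)$ protocol satisfies
\[
\frac1{nL}\sum\nolimits_\ell\log M_\ell\ \ge\ \log k+(2-4/j)\log q-3 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The channel.} Put $m=4j^2(N+1)$. Take a code $\mathcal K$ from Lemma~\ref{lem:codes}(i) with $u=m/j$, and a code $\mathcal T$ from Lemma~\ref{lem:codes}(ii) with $u=N+1$. Index the receivers by $[m]\times\FF_q$, and for $\theta\in\mathcal T$ let
\[
S_\theta=\{(i,\theta_i):i\in[m]\}.
\]
Each receiver lies in exactly $q^N$ of these $q^{N+1}$ sets, and two of the sets share at most $2(N+1)$ receivers. Since $q^{N+1}\le2^{k^2}$, Lemma~\ref{lem:codes}(iii) provides a projection $\Pi_\theta$ for each $\theta$. Let $e_{\theta,1},\dots,e_{\theta,k}$ be an orthonormal basis of its range.

The input is a triple $X=(\theta,y,a)\in\mathcal T\times[k]^L\times\FF_q^L$. The channel draws $z\in\FF_q^L$, which is a uniform word of $\mathcal K$ on $S_\theta$ and is independent and uniform elsewhere. Receiver $\ell$ gets
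\[
|e_{\theta,y_\ell}\rangle\otimes|a_\ell+z_\ell\rangle\in\mathbb C^{kq}\otimes\mathbb C^q .
\]

\emph{Proof of (a).} Fix a nonempty set $S$ and put $\mu=\max\{m,|S|\}$. Call $\theta$ \emph{heavy} if $|S\cap S_\theta|>\mu/j$. If there were $2j$ heavy words, inclusion--exclusion would give
\[
|S|>2\mu-\tbinom{2j}{2}\,2(N+1)\ge2\mu-m\ge\mu ,
\]
which is false. So there are fewer than $2j$.

Take any input distribution, and let $w$ be the probability that $\theta$ is heavy. Given this event, the first tensor factor of $B_\ell$ is confined to a fixed subspace of dimension at most $2jk$. Therefore
\[
H(B_\ell)\le1+w\log(2jk)+(1-w)\log(kq)+\log q\le\log(4jk)+(2-w)\log q .
\]
Now let $\theta$ not be heavy. If $|S|\le m$, then $z_S$ is uniform by the choice of $\mathcal K$. If $|S|>m$, then at least $(1-1/j)|S|$ of its coordinates lie outside $S_\theta$. In both cases its entropy is at least $(1-1/j)|S|\log q$. Hence
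\[
H(B_S|X)\ge(1-w-1/j)\,|S|\log q .
\]
The terms containing $w$ cancel in \eqref{eq:cq}, which gives $I_S\le r|S|$.

\emph{Proof of (b).} Use the same $\theta$ in all $n$ rounds, and fix the values of $y$ and $a$ in each round. The true output on $S_\theta$ is supported on the projection
\[
P=\sum_{z\in\mathcal K^n}\ \bigotimes_{\ell\in S_\theta}|\phi_{\ell,z}\rangle\langle\phi_{\ell,z}| ,
\]
where $\phi_{\ell,z}$ is the vector that receiver $\ell$ gets when the noise is $z$. The simulated output $\widehat\rho$ on $S_\theta$ satisfies $\widehat\rho\le\sqrt{\widehat\rho}\le\bigotimes_{\ell\in S_\theta}\sqrt{\sigma_\ell}$, by Lemma~\ref{lem:dom} and operator monotonicity. So
\[
\frac12\le\Tr[P\widehat\rho\,]\le\sum_{z\in\mathcal K^n}\ \prod_{\ell\in S_\theta}\langle\phi_{\ell,z}|\sqrt{\sigma_\ell}|\phi_{\ell,z}\rangle .
\]
Average over independent uniform values of $y$ and $a$ in all rounds. For fixed $z$ the factors are then independent. With $\pi_\theta=(\Pi_\theta\otimes\one)/(kq)$ we get
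\[
\frac12\le q^{2nm/j}\prod_{\ell\in S_\theta}\Tr\big[\sqrt{\sigma_\ell}\,\pi_\theta^{\otimes n}\big].
\]
Take logarithms and average over $\theta$. Each receiver lies in $S_\theta$ with probability $1/q=m/L$, so concavity gives
\begin{equation}\label{eq:avg}
-1\le\frac{2nm}{j}\log q+\frac mL\sum_\ell\log\Tr\big[\sqrt{\sigma_\ell}\,\bar\pi_\ell\big],
\qquad
\bar\pi_\ell=q^{-N}\sum_{\theta:\,\ell\in S_\theta}\pi_\theta^{\otimes n}.
\end{equation}
We have $\Tr\pi_\theta^2=q/d$, and $\Tr[\pi_\theta\pi_{\theta'}]\le3/d$ for $\theta\ne\theta'$. Since $n\le N$,
\[
\Tr\bar\pi_\ell^2\le q^{-N}(q/d)^n+(3/d)^n\le(4/d)^n .
\]
By Cauchy--Schwarz, $\Tr[\sqrt{\sigma_\ell}\,\bar\pi_\ell]\le\sqrt{M_\ell(4/d)^n}$. Substituting this in \eqref{eq:avg} yields
\[
\frac1{nL}\sum\nolimits_\ell\log M_\ell\ge\log d-2-\frac4j\log q-\frac2{nm},
\]
and (b) follows because $d=kq^2$.
\end{proof}

\begin{corollary}[A factor of two]\label{cor:two}
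For every $\beta\in(0,1)$ there are $\gamma>0$ and channels with $L,d\to\infty$ such that every $(n,\vec M,1/2)$ protocol with $n\le(Ld)^\gamma$ satisfies
\[
\frac1n\sum\nolimits_\ell\log M_\ell\ge(2-\beta)Lr ,
\]
where $(r,\dots,r)\in\cC(\cN)$ and $r\to\infty$.
\end{corollary}

\begin{proof}
Fix $j$ with $(2j-5)/(j+3)\ge2-\beta$, and take $N=2^t$ and $q=N^j$. For large $t$ we have $k\le N$, $Ld\le N^{3j+3}$ and $r\le(j+3)t$, while the bound in (b) is at least $(2j-5)t$. Put $\gamma=1/(3j+3)$.
\end{proof}

\section{Distributed Compression with Many Sources}\label{sec:sw}

For each $x\in(\FF_2^b)^L$ let $\mathcal W_x$ be a channel from $A$ to $F$. Given a state $\omega$ on $A$, draw $X=(X_1,\dots,X_L)$ uniformly, prepare $F$ in the state $\mathcal W_X(\omega)$, and put
\[
h_S(\omega)=H(X_S|FX_{S^c}).
\]
We run $n$ rounds with independent source symbols. The inputs $A_1,\dots,A_n$ are in an arbitrary joint state, on which the code may depend. Source $\ell$ encodes its own $n$ symbols, and a decoder holding $F^n$ must recover all sources.

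We will need the rate conditions only for those single-round states that can actually occur. The following notion makes this precise.

\begin{definition}[Excess]
Let $(f_S)_{S\subseteq[L]}$ be real functions on the states of $A$, with $f_\varnothing=0$. The \emph{excess} of a state on $A^n$ for $(f_S)$ is the supremum of $\sum_ip_i\max_Sf_S(\omega_i)$ over $t\le n$ and over measurements on $A_1\cdots A_{t-1}$ with finitely many outcomes. Here $p_i$ is the probability of outcome $i$, and $\omega_i$ is the state of $A_t$ given that outcome.
\end{definition}

In particular, if $f_S\le0$ for all $S$, then every state has excess zero.

\begin{theorem}[Slepian--Wolf coding for many sources]\label{thm:sw}
Let $n,b,T$ be positive integers, let $a_1,\dots,a_L\ge0$, and put $K=b+\lceil2\log n\rceil+1$. Suppose the input has excess at most $2^{-2T}$ for $(h_S-a_S)$. Then there is a code in which source $\ell$ sends at most
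\[
na_\ell+13\sqrt{nbKT}
\]
bits and the error probability is at most $(8nbL)^3\,2^{-T}$.
\end{theorem}

We make three reductions, which stay in force in this section. If $KT>nb$, the sources can send all their symbols, so we assume $KT\le nb$ and hence $T\le n$. We assume $2^T\ge2L$, since otherwise the error bound exceeds one. Finally we assume $a_\ell\le b$. Lowering $a_\ell$ to $b$ does not increase the excess, because $h_S\le h_{S\setminus\{\ell\}}+b$.

\subsection{Random Parities}

Fix $t\le n$, and let $X_\ell\in\FF_2^{bt}$ now denote the first $t$ symbols of source $\ell$. A \emph{random parity} of $X_\ell$ is a pair $(u,u\cdot X_\ell)$ with $u$ uniform in $\FF_2^{bt}$. For $z\in\mathbb Z_{\ge0}^L$, let $Q_t(z)$ consist of $F^t$ and $z_\ell$ independent random parities of each $X_\ell$. Define
\[
G_t(z)=H(X|Q_t(z)),\qquad p_{t,\ell}(z)=G_t(z)-G_t(z+e_\ell),
\]
where $e_\ell$ is the $\ell$-th unit vector. Adding a scalar to $z$ will mean adding it to every coordinate.

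By the chain rule, $p_{t,\ell}(z)=H(u\cdot X_\ell|Q_t(z),u)$ for a fresh uniform $u$. So $p_{t,\ell}(z)\in[0,1]$, and by strong subadditivity it is nonincreasing in every coordinate of $z$.

\begin{lemma}\label{lem:fail}
Let $\widehat X$ be the outcome of the pretty good measurement for $X$ on $Q_t(z)$. Then $\Pr[\widehat X_\ell\ne X_\ell]\le p_{t,\ell}(z)$ for every $\ell$.
\end{lemma}

\begin{proof}
For fixed $u$, the bit $u\cdot\widehat X_\ell$ is the outcome of the pretty good measurement for $u\cdot X_\ell$. For uniform $u$ it is wrong with probability $\frac12\Pr[\widehat X_\ell\ne X_\ell]$. Apply Lemma~\ref{lem:pgm} and average over $u$.
\end{proof}

One further parity of source $\ell$ lowers $G_t$ by $p_{t,\ell}$. The key lemma says that one further round raises it by about $\sum_\ell a_\ell p_{t,\ell}$. At rates $a_\ell$, the two effects will cancel to first order. This is why the constant one in Lemma~\ref{lem:fail} matters.

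\begin{lemma}[One more round]\label{lem:step}
If $0\le t<n$ and $z_\ell\ge K+2T$ for all $\ell$, then
\[
G_{t+1}(z)\le G_t(z)+\sum\nolimits_\ell\Big(a_\ell+\frac1n\Big)\,p_{t,\ell}(z-K)+4nbL^2\,2^{-2T}.
\]
\end{lemma}

\begin{proof}
Write $X'$ and $F'$ for the symbols and the side information of round $t+1$. The parities of source $\ell$ are given by a uniform matrix with $z_\ell$ rows. Its last $b$ columns, which multiply $X'_\ell$, are linearly dependent with probability at most $2^{b-z_\ell}\le2^{-2T}$. The event that this happens for some $\ell$ contributes at most $nbL^22^{-2T}$ to $G_{t+1}(z)$.

Fix linearly independent values of these columns for each $\ell$. Invertible row operations that depend only on them leave the other entries uniform and independent. Such operations turn the parities of source $\ell$ into $z_\ell-b$ random parities of $X_\ell$ and the vector $J_\ell X_\ell+X'_\ell$, where $J_\ell$ is a further uniform $b\times bt$ matrix. It remains to bound
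\[
H(XX'|Q')=H(X|Q'X')+H(X'|Q'),\qquad Q'=\big(Q_t(z-b),\,F',\,J,\,JX+X'\big).
\]
Given $X'$, one recovers the $b$ parities $J_\ell X_\ell$ of each source. So $H(X|Q'X')\le G_t(z)$.

To bound $H(X'|Q')$ we process $Q'$. Set aside $K-b$ parities of each source, and apply the pretty good measurement for $X$ to the remaining system $Q_t(z-K)$. Call the outcome $\widehat X$, and put
\[
S=\{\ell:\widehat X_\ell\ne X_\ell\},\qquad \pi_\ell=\Pr[\ell\in S].
\]
By Lemma~\ref{lem:fail}, $\pi_\ell\le p_{t,\ell}(z-K)$. Let $\widehat S\subseteq S$ be the set of $\ell$ for which $\widehat X_\ell$ violates a parity that was set aside. Subtracting $J\widehat X$ from $JX+X'$ gives $Y=X'+J(X-\widehat X)$. Both $\widehat S$ and $Y$ are obtained from $Q'$ without touching $F'$. Therefore
\begin{equation}\label{eq:split}
H(X'|Q')\le H(X'|F'Y\widehat S)\le H(S|\widehat S)+H(X'|F'YS).
\end{equation}

The rows of the parities set aside are independent of $(X,\widehat X)$, so
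$\Pr[\ell\in S\setminus\widehat S]=2^{b-K}\pi_\ell\le\pi_\ell/(2n^2)$. By \eqref{eq:h} with $y=2T\le2n$,
\[
H(S|\widehat S)\le\sum\nolimits_\ell h(2^{b-K}\pi_\ell)\le\frac1n\sum\nolimits_\ell\pi_\ell+2L\,2^{-2T}.
\]

The set $S$ is the outcome of a measurement on $A_1\cdots A_t$: draw $X$ and the parities, apply the channels, measure, and compare. Let $\omega_S$ be the state of $A_{t+1}$ given $S$. The variables $J$ and $X'$ take no part in this measurement. Given everything that does, $J(X-\widehat X)$ is zero outside $S$ and uniform on $S$. Given $S$, it follows that $Y_{S^c}=X'_{S^c}$, that $Y_S$ is independent of $(X',F')$, and that $F'$ is in the state $\mathcal W_{X'}(\omega_S)$ with $X'$ uniform. The bound on the excess now gives
\[
H(X'|F'YS)=\EE\,h_S(\omega_S)\le\EE\,a_S+2^{-2T}=\sum\nolimits_\ell a_\ell\pi_\ell+2^{-2T}.
\]
Inserting the last two displays in \eqref{eq:split} proves the lemma.
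\end{proof}

\subsection{Proof of Theorem~\ref{thm:sw}}

Extend $G_t$ to $\mathbb Z^L$ by $G_t(z)=G_t(z^+)+\sum_\ell z_\ell^-$, where $z^\pm=\max\{\pm z,0\}$ coordinatewise. Then $p_{t,\ell}(z)=1$ when $z_\ell<0$. So $p_{t,\ell}$ still takes values in $[0,1]$ and is still nonincreasing.

In each round, give source $\ell$ a random number $\kappa_\ell\in\{\lfloor a_\ell\rfloor,\lceil a_\ell\rceil\}$ of new parities, with mean $a_\ell$ and independently of everything else. Let $k(t)\in\mathbb Z^L$ be the totals after $t$ rounds. For $\lambda\in\mathbb Z$ put
\[
g_t(\lambda)=\EE\,G_t(k(t)+\lambda),\qquad P_t(\lambda)=\EE\sum\nolimits_\ell p_{t,\ell}(k(t)+\lambda).
\]
Adding parities one at a time and using monotonicity, we find
\begin{equation}\label{eq:mono}
G_t(z+\kappa)\le G_t(z)-\sum\nolimits_\ell\kappa_\ell\,p_{t,\ell}(z+b),
\qquad
P_t(\lambda)\le g_t(\lambda-1)-g_t(\lambda).
\end{equation}
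Let $\lambda_0=K+2T$. For $\lambda\ge\lambda_0$, apply Lemma~\ref{lem:step} at $z+\kappa$ with $z=k(t)+\lambda$, and then the first part of \eqref{eq:mono}. Since $p_{t,\ell}(z+\kappa-K)\le p_{t,\ell}(z-K)$ and $a_\ell\le b$, this gives
\begin{equation}\label{eq:heat}
g_{t+1}(\lambda)\le g_t(\lambda)+b\big[P_t(\lambda-K)-P_t(\lambda+b)\big]+\frac1nP_t(\lambda-K)+\xi(\lambda),
\end{equation}
with $\xi(\lambda)=4nbL^22^{-2T}$. For $\lambda<\lambda_0$, inequality \eqref{eq:heat} holds with $\xi(\lambda)=nbL$, because $G_{t+1}(z+\kappa)\le nbL+\sum_\ell z_\ell^-\le nbL+G_t(z)$.

The bracket in \eqref{eq:heat} plays the role of a second difference of $g_t$, so we estimate $g_t$ as one would a solution of the heat equation. Put
\[
s=\frac14\sqrt{\frac T{nbK}},\qquad
\lambda_1=\lambda_0+\Big\lceil\frac{2T}s\Big\rceil,\qquad
w(\lambda)=e^{-s|\lambda-\lambda_1|},\qquad
\Phi_t=\sum_{\lambda\in\mathbb Z}w(\lambda)g_t(\lambda).
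\]
All sums below converge, since $g_t$ grows at most linearly. Our reductions give $sK\le1/4$ and $1/s\le4nb$. Hence $|w(\lambda+i)-w(\lambda)|\le2s|i|\,w(\lambda)$ for $|i|\le K$. Summation by parts and the second part of \eqref{eq:mono} give
\[
\sum\nolimits_\lambda w(\lambda)P_t(\lambda)\le\sum\nolimits_\lambda\big(w(\lambda+1)-w(\lambda)\big)g_t(\lambda)\le2s\Phi_t .
\]
After summation against $w$, the terms of \eqref{eq:heat} that contain $P_t$ contribute
\[
\sum_\lambda P_t(\lambda)\Big[b\big(w(\lambda+K)-w(\lambda-b)\big)+\frac{w(\lambda+K)}n\Big]
\le\Big(4sbK+\frac2n\Big)2s\Phi_t\le\frac{T/2+1}{n}\,\Phi_t .
\]
Next, $\sum_\lambda w(\lambda)\le3/s$ and $\sum_{\lambda<\lambda_0}w(\lambda)\le2^{-2T}/s$. Also $g_0(\lambda)=L\lambda^-$. So
\[
\sum\nolimits_\lambda w(\lambda)\xi(\lambda)\le52\,n^2b^2L^2\,2^{-2T},
\qquad
\Phi_0\le L\,2^{-2T}\sum_{i\ge1}ie^{-si}\le\frac{L\,2^{-2T}}{s^2}\le16\,n^2b^2L\,2^{-2T}.
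\]
Iterating over the $n$ rounds, we obtain
\[
g_n(\lambda_1)\le\Phi_n\le e^{T/2+1}\cdot68\,n^3b^2L^2\,2^{-2T}\le200\,n^3b^2L^2\,2^{-T}.
\]

By Hoeffding's inequality, $k_\ell(n)\le na_\ell+\sqrt{nT}$ for all $\ell$, except with probability $Le^{-2T}\le1/2$. So there is a $z\ge0$ with $G_n(z)\le400\,n^3b^2L^22^{-T}$ and
\[
z_\ell\le na_\ell+\sqrt{nT}+K+2T+1+8\sqrt{nbKT}\le na_\ell+13\sqrt{nbKT}.
\]
By Lemma~\ref{lem:fail}, the pretty good measurement on $Q_n(z)$ errs with probability at most
$\sum_\ell p_{n,\ell}(z)\le LG_n(z)\le(8nbL)^32^{-T}$. Some fixed choice of the parity matrices does at least as well. \qed

\section{Joint Typicality Tests}\label{sec:tests}

From now on $n,d\ge2$, and all receivers have dimension exactly $d$, which we may arrange by embedding. For an input $\omega$ on $A^n$, we write $\rho$ for the pure output of $V^{\otimes n}$ on $RB_{[L]}^nE^n$.

\begin{definition}[Test]
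Let $\tau_\ell$ be full-rank states on $B_\ell^n$. A \emph{test} for $\omega$ with references $\tau_\ell$, budgets $\beta_\ell$ and error $\eta$ is an operator $0\le\Lambda\le\one$ on $B_{[L]}^nE^n$ such that $\Tr[\rho\Lambda]\ge1-\eta$ and
\[
\Tr_{B_S^n}\big[\tau_S^{-1}\Lambda\big]\le2^{\beta_S}\,\one\qquad\text{for all }S\subseteq[L].
\]
\end{definition}

A test smooths all the marginals $\rho_{RB_S^n}$ at once, so its error is paid only once.

\begin{lemma}\label{lem:test}
If $\omega$ has such a test with $0<\eta\le1/16$, and $M_\ell\ge(2L/\eta)^2\,2^{\beta_\ell}$, then $\Delta(\rho_{RB^n_{[L]}})\le3\sqrt\eta$.
\end{lemma}

\begin{proof}
Write $|\rho\rangle=(X\otimes\one)|\Gamma\rangle$. Here $|\Gamma\rangle$ is the unnormalized maximally entangled vector between $B_{[L]}^nE^n$ and a copy $R'$, and $X:R'\to R$ satisfies $XX^\dagger=\rho_R$. The marginal of the vector $\tau_S^{-1/2}\Lambda|\Gamma\rangle$ on $B_{S^c}^nE^n$ is
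$\Tr_{B_S^n}[\tau_S^{-1}\Lambda^2]\le2^{\beta_S}\one$.
Its marginal on $R'B_S^n$ has the same nonzero spectrum. Conjugating the latter by $X\otimes\tau_S^{1/2}$ shows that $|\phi\rangle=\Lambda|\rho\rangle$ satisfies
\[
\phi_{RB_S^n}\le2^{\beta_S}\rho_R\otimes\tau_S .
\]
Also $\big\||\rho\rangle-|\phi\rangle\big\|^2\le\eta$. So $\langle\phi|\phi\rangle\ge1/2$, and the normalized state $\widehat\phi$ is within trace distance $\sqrt\eta$ of $\rho$. Fact~\ref{fact:cs} with $s_S=1$ and $\sigma_R=\rho_R$ gives
\[
\Delta(\widehat\phi_{RB^n_{[L]}})\le\tfrac1{\sqrt2}\big((1+\eta/L)^L-1\big)\le\eta .
\]
Replacing $\widehat\phi$ by $\rho$ changes $\Delta$ by at most $2\sqrt\eta$.
\end{proof}

\begin{proposition}[Existence of tests]\label{prop:test}
Let $\tau_\ell\ge\one/(nd)$ be states on $B_\ell$, let $r'_\ell\ge0$, and let $n'\le n$ and $T$ be positive integers. Suppose that a state $\omega$ on $A^{n'}$ has excess at most $2^{-2T}$ for $(D_S^\tau-r'_S)$. Then $\omega$ has a test with references $\tau_\ell^{\otimes n'}$, budgets $n'r'_\ell+C\log(nd)\sqrt{nT}$ and error $(ndL)^C\,2^{-T}$.
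\end{proposition}

\begin{proof}
Put $\nu_\ell=\Tr\tau_\ell^{-1}\le nd^2$, $\mu_\ell=\tau_\ell^{-1}/\nu_\ell$ and $b=\lceil\log(2n^2d^3)\rceil$. For $x\in(\FF_2^b)^L$, let $\mathcal P_x$ put each $B_\ell$ at position $x_\ell$ in a list of $2^b$ registers, fill the other positions with $\mu_\ell$, and keep $E$. We apply Theorem~\ref{thm:sw} to $\mathcal W_x=\mathcal P_x(V\cdot V^\dagger)$.

Consider a single round with any input and with output $\rho$. Given $X_{S^c}$, the filler registers of the parties in $S^c$ can be discarded. Let $\bar\rho$ be the remaining state averaged over $X_S$, and let $\sigma=\bigotimes_{\ell\in S}\mu_\ell^{\otimes2^b}\otimes\rho_{B_{S^c}E}$. For each value of $X_S$, the relative entropy of the remaining state to $\sigma$ is the same, so
\[
I(X_S:F|X_{S^c})=D\big(\rho_{B_{[L]}E}\,\|\,\mu_S\otimes\rho_{B_{S^c}E}\big)-D(\bar\rho\|\sigma).
\]
By \eqref{eq:DS2}, the first term equals $\sum_{\ell\in S}\log\nu_\ell-D_S^\tau$. The chain rule splits the second into $|S|$ terms. Each is a one-party convex split of some $B_\ell$, whose reference consists of $B_{S^c}E$ and the earlier lists. Every state satisfies $\varrho_{RB_\ell}\le d\,\varrho_R\otimes\one\le d\nu_\ell\,\varrho_R\otimes\mu_\ell$. So by Fact~\ref{fact:adj} each term is at most $\log(1+d\nu_\ell2^{-b})\le1/n$. Hence
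\[
h_S-a_S\le D_S^\tau-r'_S\qquad\text{for}\qquad a_\ell=r'_\ell+b-\log\nu_\ell+1/n\ge0 .
\]

Theorem~\ref{thm:sw} gives a code for $n'$ rounds with error $(ndL)^C2^{-T}$, in which source $\ell$ sends $z_\ell\le n'a_\ell+O(\log(nd)\sqrt{nT})$ bits. Let $x$ now range over the source strings of all rounds, and let $\mathcal P_x$ be the corresponding product channel. Let $\Gamma_x$ be the measurement operator with which the decoder outputs $x$ when it receives the encoding of $x$. Put
\[
\Lambda=\EE_x\,\mathcal P_x^\dagger(\Gamma_x).
\]
Then $0\le\Lambda\le\one$, and $\Tr[\rho\Lambda]$ is the success probability of the code.

Fix $S$ and a state $\varrho$ on $B_{S^c}^{n'}E^{n'}$. The state $\mathcal P_x(\mu_S^{\otimes n'}\otimes\varrho)$ does not depend on $x_S$. For fixed $x_{S^c}$ the encoding takes at most $2^{z_S}$ values, so $\sum_{x_S}\Gamma_x\le2^{z_S}\one$. Therefore
\[
\Tr\big[(\mu_S^{\otimes n'}\otimes\varrho)\Lambda\big]\le2^{z_S-n'b|S|}.
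\]
As $\varrho$ is arbitrary, $\Lambda$ is a test with budgets $z_\ell-n'b+n'\log\nu_\ell\le n'r'_\ell+C\log(nd)\sqrt{nT}$.
\end{proof}

\section{Entanglement-Assisted Simulation at Finite Blocklength}\label{sec:sim}

Let $\chi_\ell$ denote the Holevo information of the marginal channel $\cN_{A\to B_\ell}$. It satisfies $\chi_\ell\le I(\cN_{A\to B_\ell})$, and so $\chi_\ell\le r_\ell$ for all $\vec r\in\cC(\cN)$.

\begin{theorem}[Achievability for any input dimension]\label{thm:ach}
Let $\cN$ have $L$ receivers of dimension at most $d$, where $d\ge2$. Let $\vec r\in\cC(\cN)$, $n\ge1$ and $0<\eps\le1/2$. For each of the following bounds there is an $(n,\vec M,\eps)$ protocol that satisfies it for all $\ell$:
\begin{enumerate}[(a)]
\item $\log M_\ell\le nr_\ell+C\log(nd)\sqrt{n\,(L+\log(1/\eps))}$;
\item $\log M_\ell\le n(r_\ell+\chi_\ell)+C\log(nd)\sqrt{n\log(ndL/\eps)}$;
\item $\log M_\ell\le nr_\ell+C\log(nd)\,n^{2/3}\big(d^2\log(n+1)+\log(L/\eps)\big)^{1/3}$.
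\end{enumerate}
\end{theorem}

\begin{theorem}[Worst-case blocklength]\label{thm:main}
Let $L\ge1$, $d\ge2$, $0<\delta\le1/3$ and $0<\eps\le1/2$, and put $W=\log(L/\eps)+\min\{L,d^2\}$. Then
\[
c\,\big(\log L+\min\{L,d^2\}\big)\le n^*(L,d,\delta,\eps)\le C\,\delta^{-3}\,W\log^4(dW/\delta).
\]
\end{theorem}

\begin{remark}
Since $\chi_\ell\le r_\ell$, part (b) shows that the factor two in Corollary~\ref{cor:two} cannot be increased. The protocols of Theorem~\ref{thm:ach} simulate the isometry $V^{\otimes n}$ with $E^n$ kept by the sender. So Theorem~\ref{thm:main} also holds for the coherent feedback simulation considered in \cite{CGB}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n\ge W$. Use Theorem~\ref{thm:ach}(a) if $L\le d^2$, and Theorem~\ref{thm:ach}(c) otherwise. In both cases $\log M_\ell-nr_\ell\le Cn^{2/3}W^{1/3}\log^{4/3}(nd)$. This is at most $n\delta$ once $n\ge C^3\delta^{-3}W\log^4(nd)$, which gives the upper bound.

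Proposition~\ref{prop:log} shows that $n^*>\log L$ for large $L$. Next take $j=6$ and $q=2^{144}$ in Theorem~\ref{thm:example}. The bound in its part (b) exceeds $r$ by $21-\log24>1$. The channel has $O(N)$ receivers of dimension $O(\sqrt N)$, and we may add receivers with trivial outputs. Hence $n^*\ge c\min\{L,d^2\}$ whenever this minimum is large. Since $n^*\ge1$, the remaining cases are covered by decreasing $c$.
\end{proof}

To prove Theorem~\ref{thm:ach}, we first pass from convex splitting to simulation with no loss in the input dimension. The states $\tau_\ell$ must be the same for all inputs, but the tests used to bound $\Delta$ need not be.

\begin{lemma}\label{lem:protocol}
Fix states $\tau_\ell$ on $B_\ell^n$ and integers $M_\ell$. If $\Delta(\rho_{RB^n_{[L]}})\le\eps^2/2$ for every input $\omega$ on $A^n$, then there is an $(n,\vec M,\eps)$ protocol. If the $\tau_\ell$ are permutation invariant, it is enough to check permutation-invariant $\omega$.
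\end{lemma}

\begin{proof}
Let $\mathcal M_1$ be the constant channel from $A^n$ with output $\bigotimes_\ell\tau_\ell^{\otimes M_\ell}$, and let $\mathcal M_2=(\bigotimes_\ell\Theta_\ell)\circ\cN^{\otimes n}$. The hypothesis says that $\|\mathcal M_1-\mathcal M_2\|_\diamond\le\eps^2$.

Let the sender share $M_\ell$ purifications of $\tau_\ell$ with receiver $\ell$. Doing nothing is then a dilation of $\mathcal M_1$ whose environment she holds. A dilation of $\mathcal M_2$ applies $V^{\otimes n}$, purifies the fillers, and chooses the positions $m_\ell$ in uniform superposition. Its environment contains $E^n$ and the positions. Any two dilations of one channel are related by a channel on the environment. So by Fact~\ref{fact:ksw}, the sender can locally produce the dilation of $\mathcal M_2$ with error at most $\eps$. She measures the positions and sends them, and each receiver outputs the register named by his message.

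For the last claim, note that $\Delta$ is concave in $\omega$. Indeed, a measurement on $R$ turns a purification of a mixture into labelled purifications of its components. For permutation-invariant $\tau_\ell$, the error is also unchanged by permuting the inputs. So symmetrizing $\omega$ cannot decrease it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
Teleporting all outputs costs $2n\log d$ bits per receiver and makes no error. This covers $n=1$, so let $n\ge2$. For a state $\sigma$ on $\mathbb C^d$ put
\[
\sigma^\circ=(1-1/n)\sigma+\one/(nd).
\]
Then $D(\cdot\|\sigma^\circ)\le D(\cdot\|\sigma)+2/n$.

\smallskip
\emph{Part (a).} Put $U=2L+2\log(1/\eps)$. If $U>n$, teleport. Otherwise fix $S\ne\varnothing$. By \eqref{eq:DS2}, $D_S^\tau(\omega)$ is concave in $\omega$ and convex in the tuple $(\tau_\ell)$. For fixed $\omega$, the choice $\tau_\ell=\rho_{B_\ell}^\circ$ makes it at most $r_S+2|S|/n$. The minimax theorem gives states $\tau_{S,\ell}\ge\one/(nd)$, for $\ell\in S$, that achieve this bound for all $\omega$ at once.

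Let $\kappa=2|S|\log(nd)$ and $s_S=\kappa^{-1}\sqrt{U/n}$. Every single-round output satisfies
$\rho_{RB_S}\le(nd^2)^{|S|}\rho_R\otimes\bigotimes_{\ell\in S}\tau_{S,\ell}$, so Lemma~\ref{lem:renyi} applies. Let $\bar\tau_\ell$ be the uniform mixture of $\tau_{S,\ell}^{\otimes n}$ over the sets $S\ni\ell$, so that $\bar\tau_\ell\ge2^{-L}\tau_{S,\ell}^{\otimes n}$. By Fact~\ref{fact:add}, every input on $A^n$ satisfies
\[
D_{1+s_S}(\rho_{RB_S^n}\|\rho_R\otimes\bar\tau_S)\le nr_S+(L+2)|S|+4\kappa\sqrt{nU}.
\]
Take the least $M_\ell$ with $\log M_\ell\ge nr_\ell+L+2+12\log(nd)\sqrt{nU}$. Each exponent in Fact~\ref{fact:cs} is then at least $\frac{s_S}2\cdot2\kappa\sqrt{nU}=U$. So $\Delta\le\frac12\,3^L\,2^{-U}\le\eps^2/2$, and Lemma~\ref{lem:protocol} applies.

\smallskip
\emph{A common step for (b) and (c).} Put $\eta=\eps^4/36$. Let $T=O(\log(ndL/\eps))$ be the least integer with $((ndL)^C+1)2^{-T}\le\eta$, where $C\ge1$ is the constant of Proposition~\ref{prop:test}. Fix permutation-invariant references and budgets $\beta_\ell\ge0$, and suppose that every permutation-invariant input has a test with these parameters and error $\eta$. Then Lemmas~\ref{lem:test} and~\ref{lem:protocol} give a protocol with error $\eps$ and $\log M_\ell\le\beta_\ell+O(T)$.

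\smallskip
\emph{Part (b).} If $T>n$, teleport. Otherwise, recall that the Holevo information is a divergence radius \cite{SchW}: there is a state $\sigma_\ell$ with $D(\rho_{B_\ell}\|\sigma_\ell)\le\chi_\ell$ for all inputs. Take $\tau_\ell=\sigma_\ell^\circ$ and $r'_\ell=r_\ell+\chi_\ell+2/n$. By \eqref{eq:DS1}, $D_S^\tau\le r'_S$ for all $S$, so every input has excess zero. Apply Proposition~\ref{prop:test} with $n'=n$.

\smallskip
\emph{Part (c).} Put $U=d^2\log(n+1)+\log(L/\eps)$ and $m=\lceil n^{2/3}U^{1/3}\rceil$. If $3m>n$, teleport. Otherwise $U\le\sqrt{nU}\le m$, and $T=O(U)$. Fix a permutation-invariant input, and split the rounds into the first $m$, the middle $n'=n-2m$ and the last $m$. The first part will estimate the marginal of each receiver. The last part ensures that measurements on the middle part can rarely move these marginals. Write $g=(n+1)^{d^2}$.

\emph{Estimating one marginal.} By Fact~\ref{fact:univ}, $\zeta_m=\sum_\theta p_\theta\,\theta^{\otimes m}$ for finitely many states $\theta$, and the operators $\Pi_\theta=p_\theta\,\zeta_m^{-1}\theta^{\otimes m}$ form a measurement. For every state $\sigma$, commutativity gives $0\le\sigma^{\otimes m}\zeta_m^{-1/2}\le\sqrt g\,(\sqrt\sigma)^{\otimes m}$. Using this for both $\sigma$ and $\theta$, and then the Fuchs--van de Graaf inequality, we get
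\begin{equation}\label{eq:tomo}
\Tr[\sigma^{\otimes m}\Pi_\theta]\le g\,p_\theta\big(\Tr\sqrt\sigma\sqrt\theta\big)^m\le g\,p_\theta\,e^{-m\|\sigma-\theta\|_1^2/8}.
\end{equation}
Let $\mathcal Z$ be a $\frac12$-net, in operator norm, of the Hermitian contractions on $\mathbb C^d$, with $|\mathcal Z|\le5^{d^2}$. For a parameter $\alpha>0$ put
\[
O_\theta=\sum_{Z\in\mathcal Z}\big(e^{\alpha(Z-\Tr[\theta Z]\one)}\big)^{\otimes m}.
\]
If all single-site marginals of a state $\varrho$ on $m$ sites equal $\varrho_1$, Jensen's inequality gives $\Tr[\varrho O_\theta]\ge e^{m\alpha\|\varrho_1-\theta\|_1/2}$. Since $\|\varrho_1-\theta\|_1\le2$, it follows that
\begin{equation}\label{eq:lin}
\|\varrho_1-\theta\|_1\le8\alpha+2e^{-4m\alpha^2}\Tr[\varrho O_\theta].
\end{equation}
Hoeffding's lemma gives $\Tr[\sigma^{\otimes m}O_\theta]\le5^{d^2}e^{m\alpha\|\sigma-\theta\|_1+m\alpha^2/2}$. Combine this with \eqref{eq:tomo}, the inequality $\alpha x-x^2/8\le2\alpha^2$, and Fact~\ref{fact:univ}. For every permutation-invariant state $\varrho'$ on $2m$ sites, we obtain
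\begin{equation}\label{eq:mgf}
\sum\nolimits_\theta\Tr\big[\varrho'(\Pi_\theta\otimes O_\theta)\big]\le g^2\,5^{d^2}e^{3m\alpha^2}.
\end{equation}
Finally let $x=\frac12\|\varrho_1-\theta^\circ\|_1\le\frac12\|\varrho_1-\theta\|_1+1/n$. The Fannes--Audenaert inequality \cite{Aud} and \eqref{eq:h} with $y=\log n$ give
\begin{equation}\label{eq:ent}
\begin{aligned}
D(\varrho_1\|\theta^\circ)&=H(\theta^\circ)-H(\varrho_1)-\Tr[(\varrho_1-\theta^\circ)\log\theta^\circ]\\
&\le x\log d+h(x)+x\log(nd)\le\log(nd)\big(\|\varrho_1-\theta\|_1+4/n\big).
\end{aligned}
\end{equation}

\emph{The excess of the middle part.} Measure $\Pi_{\vec\theta}=\bigotimes_\ell\Pi_{\theta_\ell}$ on the outputs of the first $m$ rounds, and condition on the outcome $\vec\theta$. Let $\varrho^{\vec\theta}_\ell$ be the state of the last $m$ outputs of receiver $\ell$. Put
\[
\tau_\ell=\theta_\ell^\circ,\qquad r'_\ell=r_\ell+(8\alpha+4/n)\log(nd).
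\]
After any further measurement on the middle inputs before round $t$, the inputs from round $t$ on are still permutation invariant. So the output in round $t$ has the same marginals as each of the last $m$ outputs. We apply \eqref{eq:DS1}, \eqref{eq:ent} and \eqref{eq:lin} to each outcome of that measurement. The right side of \eqref{eq:lin} is affine in $\varrho$, so we can then average over the outcomes. This bounds the excess of the middle part for $(D_S^\tau-r'_S)$ by
\[
\xi_{\vec\theta}=2\log(nd)\,e^{-4m\alpha^2}\sum\nolimits_\ell\Tr\big[\varrho_\ell^{\vec\theta}O_{\theta_\ell}\big].
\]
By \eqref{eq:mgf}, $\EE\,\xi_{\vec\theta}\le2L\log(nd)\,g^2\,5^{d^2}e^{-m\alpha^2}$. We can choose $\alpha=O(\sqrt{U/m})$ so that this is at most $2^{-3T}$, and then $n\alpha=O(m)$. By Markov's inequality, $\xi_{\vec\theta}\le2^{-2T}$ except with probability $2^{-T}$. For these $\vec\theta$, Proposition~\ref{prop:test} gives a test $\Lambda_{\vec\theta}$ for the middle part. Its budgets $\beta_\ell=nr_\ell+O(m\log(nd))$ depend neither on $\vec\theta$ nor on the input. For the other $\vec\theta$, put $\Lambda_{\vec\theta}=0$.

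\emph{The test for the whole block.} The operator $\Lambda=\sum_{\vec\theta}\Pi_{\vec\theta}\otimes\Lambda_{\vec\theta}\otimes\one$ lies between $0$ and $\one$, and $\Tr[\rho\Lambda]\ge1-\eta$ by the choice of $T$. For each $\tau=\theta^\circ$, Fact~\ref{fact:univ} gives
\[
\zeta_n^{-1}\le g\,(\tau^{-1})^{\otimes n}\le g\,(nd)^{2m}\ \one\otimes(\tau^{-1})^{\otimes n'}\otimes\one .
\]
Use this in each term of $\Lambda$, and then sum using $\sum_{\vec\theta}\Pi_{\vec\theta}=\one$. The result is
\[
\Tr_{B_S^n}\big[(\zeta_n^{-1})^{\otimes|S|}\Lambda\big]\le\big(g\,(nd^2)^{2m}\big)^{|S|}\,2^{\beta_S}\,\one .
\]
So $\Lambda$ is a test with the input-independent references $\zeta_n$ and budgets $nr_\ell+O(m\log(nd))$. The common step completes the proof.
\end{proof}

\appendix

\section{Technical Lemmas}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:pgm}]
Let $\varrho_0,\varrho_1$ be the unnormalized states of $Q$. Put $\varrho=\varrho_0+\varrho_1$ and $Y=\varrho_0-\varrho_1$, and work on the support of $\varrho$. Let
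\[
f(t)=\Tr[(\varrho+tY)\ln(\varrho+tY)],\qquad\varphi(t)=\tfrac12\big(f(t)+f(-t)\big).
\]
If $P_e$ is the error probability, direct substitution gives
\[
H(u|Q)=1-\frac{\varphi(1)-\varphi(0)}{\ln2},\qquad 1-2P_e=\Tr[Y\varrho^{-1/2}Y\varrho^{-1/2}].
\]
For $v\in[0,1]$, define self-adjoint maps on Hilbert--Schmidt space by
$\mathsf M_v(Z)=v\varrho Z+(1-v)Z\varrho$ and $\mathsf N_v(Z)=vYZ+(1-v)ZY$. Since $\frac{\ln x-\ln y}{x-y}=\int_0^1\frac{dv}{vx+(1-v)y}$, the formula for the second derivative of a trace function reads
\[
f''(t)=\int_0^1\big\langle Y,(\mathsf M_v+t\mathsf N_v)^{-1}Y\big\rangle\,dv\qquad(|t|<1).
\]
As $-\varrho\le Y\le\varrho$, the map $\mathsf K_v=\mathsf M_v^{-1/2}\mathsf N_v\mathsf M_v^{-1/2}$ is a contraction. Hence
\[
\tfrac12\big[(\mathsf M_v+t\mathsf N_v)^{-1}+(\mathsf M_v-t\mathsf N_v)^{-1}\big]
=\mathsf M_v^{-1/2}(1-t^2\mathsf K_v^2)^{-1}\mathsf M_v^{-1/2}\le\frac{\mathsf M_v^{-1}}{1-t^2}.
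\]
So $\varphi''(t)\le f''(0)/(1-t^2)$. Since $\varphi'(0)=0$,
\[
\varphi(1)-\varphi(0)=\int_0^1(1-t)\varphi''(t)\,dt\le f''(0)\ln2 .
\]
Let $\lambda_i$ be the eigenvalues of $\varrho$. The logarithmic mean is at least the geometric mean, so in an eigenbasis of $\varrho$ we have $f''(0)\le\sum_{i,j}|Y_{ij}|^2/\sqrt{\lambda_i\lambda_j}=1-2P_e$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:renyi}]
Let $(p_i,e_i)$ and $(q_j,f_j)$ be the eigenvalues and eigenvectors of $\varrho$ and $\sigma$. As in \cite{NS}, let $Y$ equal $\ln(p_i/q_j)$ with probability $p_i|\langle e_i|f_j\rangle|^2$. Then $\EE Y=D(\varrho\|\sigma)\ln2$, $\EE e^{-Y}\le1$, and $\EE e^Y=\Tr[\varrho^2\sigma^{-1}]\le e^\kappa-1$. Jensen's inequality gives $\EE e^{|Y|/\kappa}\le e$. For $s\kappa\le1$, the power series shows that $e^{sY}\le1+sY+(s\kappa)^2e^{|Y|/\kappa}$. The sandwiched divergence is at most the Petz divergence, so
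\[
D_{1+s}(\varrho\|\sigma)\le\frac1s\log\EE e^{sY}\le D(\varrho\|\sigma)+\frac{e}{\ln2}\,s\kappa^2\le D(\varrho\|\sigma)+4s\kappa^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:codes}]
Parts (i) and (ii) are Gilbert--Varshamov arguments.

(i) Choose the $m$ columns of a generator matrix in $\FF_q^{2u}$ one at a time. The spans of at most $u-1$ earlier columns cover at most $2^mq^{u-1}<q^{2u}$ vectors. So we can keep every $u$ columns linearly independent.

(ii) Take a uniform $u\times m$ generator matrix. The probability that some nonzero message has at least $2u$ zeros in its codeword is less than $q^u2^mq^{-2u}\le1$. Fix a matrix for which this does not happen. It has rank $u$, because $2u\le m$. Replacing any zero column by a nonzero one creates no new zeros.

(iii) Let $X$ be a $kq\times k$ matrix of independent standard complex Gaussians, and let $\Pi$ project onto its range. By unitary invariance, $\EE[XX^\dagger\,|\,\Pi]=kq\,\Pi$. For a fixed projection $\Pi'$ of rank $k$, Jensen's inequality gives
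\[
\EE\,e^{kq\Tr[\Pi\Pi']/2}\le\EE\,e^{\Tr[XX^\dagger\Pi']/2}=2^{k^2}.
\]
So $\Tr[\Pi\Pi']>3k/q$ has probability at most $(2e^{-3/2})^{k^2}\le2^{-k^2}$. By the union bound, any family of fewer than $2^{k^2}$ such projections can be extended by one more.
\end{proof}

\end{document}
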